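# Average-Case Asymmetries in Robust Classification: The Query Cost of Fooling Counter-Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Marro and Lombardi introduced Counter-Attack (CA), a defense that flags inputs within distance $\varepsilon$ of the decision boundary. They proved that fooling it is $\Sigma_2^P$-complete in the worst case, and called for average-case results. We give an unconditional one, with matching bounds, in the query model on random ReLU networks of large constant depth $L$ and input dimension $d$. First, we find the sharp radius, of order $\ln L/(L\ln\ln L)$, below which inputs that fool CA exist. Second, if $\varepsilon$ is a fraction $\gamma<1$ of that radius and the width is a large enough polynomial, finding such an input takes $d^{L^{2\gamma+o(1)}}$ queries. Finally, $d^{\mathrm{polylog}\,L}$ queries suffice to run a sound version of CA or to attack the undefended network.

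## 1 Introduction

An attack on a classifier needs one misclassified point. An attack on CA needs a whole misclassified ball. Marro and Lombardi (2023, Theorem 4.3) showed that this extra quantifier raises the worst-case complexity from $NP$ to $\Sigma_2^P$. Their hard networks encode Boolean formulas, so the result leaves open whether the gap appears under any natural distribution. They also expected CA to be easy to fool in practice when the attacker's radius greatly exceeds $\varepsilon$.

We determine how far the asymmetry extends to networks with independent Gaussian weights. At constant depth and without biases, these networks are easy to attack: one gradient step suffices (Bartlett et al., 2021).

First, we solve the underlying min-max problem. Although a typical input is within $O(d^{-1/2})$ of the decision boundary, *the largest ball with a constant label has radius $(3\sqrt2\pi+o(1))\ln L/(L\ln\ln L)$*, which does not shrink with $d$.

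Second, we prove our main result: *fooling CA takes $d^{L^{2\gamma+o(1)}}$ queries*. The lower bound allows perturbations of any size, unlimited computation, exact gradients, and full knowledge of the hidden layers. The matching attack shows that the exponent $2\gamma$ cannot be improved.

Finally, we show that *the defender's exponent is exponentially smaller*. A version of CA that is sound on all inputs simultaneously uses $d^{(\ln L)^7}$ evaluations.

## 2 Background and Formalization

**Random ReLU Classifiers.** Inputs lie on the unit sphere of $\mathbb R^d$. Distances are angles, and $B(y,r)$ is the closed ball of angular radius $r$, which is an $L^2$ ball restricted to the sphere. A network with $L$ hidden layers of width $m\ge d^3$ computes

$$\Phi_0(y)=y,\qquad \Phi_j(y)=\sqrt{2/m}\;\mathrm{ReLU}(W_j\Phi_{j-1}(y)),\qquad F(y)=\langle w,\Phi_L(y)\rangle+t\tau .$$

All entries of $W_1,\dots,W_L,w$ are independent standard Gaussians. The label is the sign of $F$, and the output bias $t\tau$ is specified below. We fix a clean input $x$.

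**Counter-Attack.** Exact CA accepts $y$ if the label is constant on $B(y,\varepsilon)$, and flags $y$ otherwise.

**Definition 2.1 (Fooling Example).** A fooling example is a point $y$ such that $F<0$ on all of $B(y,\varepsilon)$.

**Definition 2.2 (Query Attacker).** An attacker knows everything except $w$, and may be randomized and computationally unbounded. In one query it adaptively chooses $q\in\mathbb R^m$ and receives $\langle w,q\rangle$ exactly.

An evaluation of $F$ costs one query, and a gradient costs $d$. The model therefore covers every attack built from forward and backward passes, including PGD, DeepFool, Carlini & Wagner, and pools of these.

**Parameters.** Fix $\beta>0$ and $t\ge0$, and set

$$\ell=\ln L,\qquad a=\frac{L}{3\pi},\qquad \varepsilon=\beta\,\frac{\sqrt2\,\ell}{a\ln\ell},\qquad \tau=\frac{\sqrt{d\ln\ell}}{a},\qquad \gamma=(1+t)^2\beta .$$

Two cases are of particular interest.

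- For $t=0$ we obtain the standard unbiased network. The labels are symmetric, so our results apply to accepted inputs of either label.
- For $t>1$, CA accepts $x$ with a positive label (Theorem 4.1). Fooling examples are then the solutions of Marro and Lombardi's Counter-CA problem with an unrestricted attack radius.

Every statement below holds for each small fixed $\xi>0$ and each fixed $L\ge L_0(\beta,t,\xi)$. "With high probability" (w.h.p.) means with probability tending to 1 as $d\to\infty$.

## 3 An Average-Case Asymmetry

In this section we locate the fooling examples and determine the cost of finding one. All proofs are in the appendices.

### 3.1 Intuition

Let $\bar F(y)$ be the average of $F$ over the boundary of $B(y,\varepsilon)$. The argument has three parts.

- The network is rough everywhere. On every $\varepsilon$-ball, $F$ rises at least about $\tau$ above $\bar F$. A fooling example thus needs $\bar F\lesssim-\tau$.
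- Averaging removes most of the variance. At a fixed point, such a low value of $\bar F$ has probability about $L^{-\gamma d}$.
- Any $d^b$ queries are informative about only roughly $b^{d/2}$ distinguishable locations. The attacker therefore needs $b^{d/2}\gtrsim L^{\gamma d}$.

### 3.2 Preliminaries

We first replace the universal quantifier with a necessary condition that is linear in $w$.

**Theorem 3.1 (Every ball is rough).** W.h.p., every input $y$ satisfies
$$\max_{B(y,\varepsilon)}F\ \ge\ \bar F(y)+(1-\xi)\tau .$$

This condition gives the correct threshold.

**Theorem 3.2 (Location of fooling examples).** If $\gamma>1$, then w.h.p. there is no fooling example. If $\gamma<1$, then w.h.p. the distance from $x$ to the nearest one lies between $L^{\gamma-1-\xi}$ and $L^{\gamma-1+\xi}$.

**Corollary 3.3.** For $t=0$, w.h.p. the largest decision boundary distance over all inputs is within a factor $1\pm\xi$ of $3\sqrt2\,\pi\ln L/(L\ln\ln L)$.

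### 3.3 Complexity of Fooling Counter-Attack

**Theorem 3.4 (Fooling CA takes $d^{L^{2\gamma+o(1)}}$ queries).** Let $\gamma<1$.

1. Every attacker that makes at most
$$\min\Big\{d^{\,L^{2\gamma-\xi}},\ \frac{m}{d\ln^2m}\Big\}$$
queries fails w.h.p. to output a fooling example, at any distance from $x$.
2. Some attacker makes at most $d^{\,L^{2\gamma+\xi}}$ evaluations of $F$ and w.h.p. outputs a fooling example within distance $L^{\gamma-1+\xi}$ of $x$.

The dependence on the width is also nearly optimal, since $m$ suitable evaluations determine $F$ everywhere. When the second term is the smaller one, fooling CA is therefore as costly as extracting the output layer, up to a factor $d\ln^2m$.

### 3.4 Relevance of the Result and Related Work

**Theoretical Relevance.** Adversarial examples in random networks were studied by Daniely and Schacham (2020), Bubeck et al. (2021), Bartlett et al. (2021), Montanari and Wu (2022), and Daniely and Mehalel (2026). These works give efficient attacks on a fixed input. De Palma et al. (2021) use Gaussian process methods to bound the boundary distance of a fixed input from below. Corollary 3.3 instead concerns the most robust input, and Theorem 3.4 gives hardness at depths where ordinary attacks are easy.

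Garg et al. (2020) obtain average-case hardness for attackers by building signatures into the learning task. Głuch and Urbanke (2021) prove label-query lower bounds that are linear in the sample size for nearest neighbors, and linear in $d$ for a model of quadratic networks. To our knowledge, Theorem 3.4 is the first average-case lower bound for CA.

Several ingredients are borrowed. The kernel and its concentration come from Cho and Saul (2009) and Daniely et al. (2016), and its $9\pi^2/(2L^2)$ decay appears in Hayou et al. (2019). The use of many orthogonal directions in Theorem 3.1 adapts an idea of Subag (2018) from spin glasses. The determinant argument in Lemma D.3 follows the analysis of greedy bases by DeVore et al. (2013).

**Empirical Relevance.** The results are asymptotic in the depth and concern untrained networks. They bound queries and say nothing about the running time of an attacker who reads $w$. Within this model, they show that a large attack radius does not by itself make CA easy to fool.

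## 4 The Other Side of the Asymmetry

We now show that the defender and the ordinary attacker pay much less.

**Theorem 4.1 (Running CA takes $d^{\mathrm{polylog}\,L}$ queries).** CA has an implementation that uses the hidden layers and at most $d^{\ell^7}$ evaluations of $F$ per input, and w.h.p. has these properties:

1. It flags every input that exact CA flags.
2. It accepts every $y$ such that $|F|>2\tau/\sqrt\ell$ on $B(y,\varepsilon)$.
3. If $t>1$, it accepts $x$ with a positive label.

Moreover, for a constant $C=C(t)$, $d^{\ell^C}$ evaluations suffice w.h.p. to find a point with $F<0$ within distance $\ell^C/L$ of $x$.

Each call to this implementation can be simulated with $d^{\ell^7}$ queries. Hence, for $\gamma<1$ and $m\ge d^{L^2}$, an attacker who may call it at unit cost still needs $d^{L^{2\gamma-o(1)}}$ calls and queries.

**Easy Attacks on an Accepted Input.** For $t=0$, CA flags $x$ itself. One additional unit removes this objection.

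**Corollary 4.2.** Let $t=0$ and $\beta<1$, and add $d\cdot\mathrm{ReLU}(x\cdot y-\cos2\varepsilon)$ to $F(y)$. W.h.p., exact CA accepts $x$, and at most one gradient step from a fixed starting point finds an adversarial example within distance $4\varepsilon$ of $x$. Theorems 3.2 and 3.4 still hold.

**Partial Robustness.** With a positive bias, even a very weak heuristic attack gives CA a lower bound of the same form.

**Corollary 4.3.** Let $t>0$, and let CA check only $\lceil\ln d\rceil$ random points on the boundary of $B(y,\varepsilon)$. An attacker with at most $\min\{d^{L^{2t^2\beta-\xi}},\,m/(d\ln^2m)\}$ queries fails w.h.p. to have its output accepted with a negative label.

## 5 Conclusion

The asymmetry between running and fooling CA persists, in query complexity, on random networks of constant depth and polynomial width. The exponent of $d$ is polylogarithmic in $L$ for the defender and $L^{2\gamma+o(1)}$ for the attacker. It remains open whether the lower bound survives an oracle for exact CA, and whether it extends to trained networks.

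## A Proof Preliminaries

### A.1 Notation

Constants $C,c>0$ depend at most on $\beta,t,\xi$. We write $o_d(1)$ for a quantity that vanishes as $d\to\infty$ with $L$ fixed. We write $o(1)$ for one that vanishes when first $d\to\infty$ and then $L\to\infty$. Both are uniform over points of the sphere. A bar denotes the average over the boundary of $B(y,\varepsilon)$.

For bounded $E\subset\mathbb R^m$ and $Z=\sup_{e\in E}\langle w,e\rangle$, we use three standard facts (see Vershynin, 2018).

- *Concentration.* $\Pr[\pm(Z-\mathbb EZ)>\lambda]\le\exp(-\lambda^2/(2\sup_E\|e\|^2))$.
- *Dudley.* $\mathbb EZ\le C\int_0^\infty\sqrt{\ln N(E,s)}\,ds$, where $N(E,s)$ is the covering number.
- *Sudakov–Fernique.* A contraction of $E$ does not increase $\mathbb EZ$. In particular, $N$ vectors at mutual distances at least $\sqrt2s$ give $\mathbb EZ\ge(1-o_N(1))\,s\sqrt{2\ln N}$.

By volume comparison, an $s$-separated subset of $B(y,r)$ has at most $(1+\pi r/s)^d$ points. For $r\le1$, projection onto $y^\perp$ shows that some such subset has at least $(r/2s)^{d-1}$ points.

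Let $\delta=1/(L\ell)$, and fix a maximal $\delta$-separated set $\mathcal N$ on the sphere. Then $\ln|\mathcal N|\le(1+o(1))d\ell$.

### A.2 The Kernel

Let $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, and let $K$ be its $L$-fold iterate. We have $\kappa(0)>0$, $\kappa(1)=1$ and $\kappa'(s)=\frac12+\frac1\pi\arcsin s$. So $K$ is nondecreasing and 1-Lipschitz on $[-1,1]$, and

$$K(s)=\sum_{k\ge0}p_ks^k,\qquad p_k\ge0,\qquad\sum p_k=\sum kp_k=1 .$$

Put $u(\theta)=K(\cos\theta)-p_0$, which is nonincreasing on $[0,\pi]$, and $v=u(0)$.

**Lemma A.1.** Uniformly for $0\le\theta\le\pi/2$,
$$u(\theta)=\frac{1+2a\theta}{2a^2(1+a\theta)^2}+O(\ell/L^3),\qquad u(\theta)\le\frac{C}{L^3\theta}.$$
In particular, $v=(1+o(1))/(2a^2)$.

*Proof.* Let $\theta_0=\theta>0$ and $\cos\theta_{j+1}=\kappa(\cos\theta_j)$. Then
$$1-\cos\theta_{j+1}=\int_0^{\theta_j}(1-s/\pi)\sin s\,ds.$$
Hence $0<\theta_{j+1}<\theta_j$ and $\theta_{j+1}/\theta_j=1-\theta_j/(3\pi)+O(\theta_j^2)$.

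It follows that $1/\theta_{j+1}-1/\theta_j=1/(3\pi)+O(\theta_j)$, and by compactness this difference is at least some $c>0$. So $\theta_j\le\theta/(1+cj\theta)$, which gives $\sum_{j<L}\theta_j=O(\ell)$ and $\sum_j\theta_j^2=O(\theta)$. Thus $1/\theta_L=1/\theta+a+O(\ell)$.

Since $\ln(1-\theta_j/\pi)=3\ln(\theta_{j+1}/\theta_j)+O(\theta_j^2)$, the chain rule gives
$$K'(\cos\theta)=\prod_{j<L}(1-\theta_j/\pi)=(1+a\theta)^{-3}e^{O(\theta+\ell/L)} .$$

Substitute this into $u(\theta)=\int_\theta^{\pi/2}K'(\cos s)\sin s\,ds$. The upper bound follows at once. Replacing the integral by $\int_\theta^\infty s(1+as)^{-3}ds$ costs $O(\ell/L^3)$ and gives the formula. ∎

### A.3 Finite Width

Write $\Phi=\Phi_L$ and $\zeta=C_L\sqrt{d\ln m/m}$, with $C_L$ sufficiently large in terms of $L$.

**Lemma A.2.** W.h.p., $\Phi$ is $5^L$-Lipschitz and $|\langle\Phi(y),\Phi(z)\rangle-K(y\cdot z)|\le\zeta$ for all $y,z$.

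*Proof.* W.h.p. every $\|W_j\|\le3\sqrt m$, which gives the Lipschitz bound.

For unit vectors $e,e'$ and a standard Gaussian vector $g$, the variable $2\,\mathrm{ReLU}(g\cdot e)\,\mathrm{ReLU}(g\cdot e')$ is subexponential with mean $\kappa(e\cdot e')$. Apply Bernstein's inequality at each layer, conditionally on the earlier layers, to all pairs from a $1/m$-net of size $(Cm)^d$.

With $s=C\sqrt{d\ln m/m}$, w.h.p. each layer multiplies squared norms by $1\pm s$ and maps each cosine to its image under $\kappa$, up to $O(s)$. As $\kappa$ is 1-Lipschitz, the total error is $O(Ls)$. The Lipschitz bound extends this from the net to the sphere. ∎

From now on we fix hidden layers satisfying Lemma A.2. Let $\Psi$ be $\Phi$ minus its mean over the sphere, and let $h(y)=\langle w,\Psi(y)\rangle$. Then $F-h-t\tau$ is a single Gaussian variable of bounded variance. It does not depend on $y$, and w.h.p. it is $o_d(1)\tau$.

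Let $p_*$ be the mean of $K(y\cdot z)$ over uniform $z$, so that $p_0\le p_*\le p_0+1/d$. Then

$$\langle\Psi(y),\Psi(z)\rangle=K(y\cdot z)-p_*\pm4\zeta=u(\angle(y,z))+o_d(1).\tag{1}$$

A uniform boundary point of $B(y,\varepsilon)$ is $y\cos\varepsilon+e\sin\varepsilon$, where $\mathbb E(e\cdot z)^2\le1/(d-1)$ for every unit $z$. Hence

$$\langle\Psi(z),\bar\Psi(y)\rangle=K\big((y\cdot z)\cos\varepsilon\big)-p_0+o_d(1).\tag{2}$$

In particular, $\|\bar\Psi(y)\|^2=\sigma^2+o_d(1)$, where $\sigma^2=K(\cos^2\varepsilon)-p_0$. We have $\arccos(\cos^2\varepsilon)=(\sqrt2+o(1))\varepsilon$, $a\varepsilon\to\infty$ and $\varepsilon\ell\to0$. So Lemma A.1 gives $\sigma^2=(1+o(1))/(\sqrt2a^3\varepsilon)$, and

$$u\big((\sqrt2+o(1))\varepsilon\big)=(1+o(1))\sigma^2,\qquad \frac{\tau^2}{2\sigma^2}=(\beta+o(1))\,d\ell.\tag{3}$$

### A.4 Suprema

**Lemma A.3.**

1. W.h.p., $|h(y)-h(z)|$ and $|\bar h(y)-\bar h(z)|$ are $o(\tau/\sqrt\ell)$ whenever $\angle(y,z)\le\delta$.
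2. Suppose $r$ does not depend on $d$, and $\ln(Lr)=(\lambda+o(1))\ln\ell$ for a constant $\lambda>0$. Then $\mathbb E\max_{B(y,r)}h=(\sqrt\lambda+o(1))\tau$.

*Proof.* Take $0<s\le r\le\pi$ independent of $d$. Consider the vectors $\Psi(z)-\Psi(z')$ with $z,z'\in B(y,r)$ and $\angle(z,z')\le s$.

Lemma A.2 gives $\|\Psi(z)-\Psi(z')\|\le\angle(z,z')+2\sqrt\zeta$. So the covering number of this set at scale $s'\ge8\sqrt\zeta$ is at most $(1+Cr/s')^{2d}$. At smaller scales it is at most $(1+C5^L/s')^{2d}$, and those scales contribute $o_d(1)\sqrt d$ to Dudley's integral. For large $d$, therefore,
$$\mathbb E\sup|h(z)-h(z')|\le Cs\sqrt{d\ln(2r/s)}.\tag{4}$$

Taking $s=\delta$ and $r=\pi$, concentration proves part 1 for $h$. Some rotation takes $y$ to $z$ and moves every point by at most $\angle(y,z)$, so the bound also holds for $\bar h$.

For the upper bound in part 2, take a maximal $s$-separated subset of $B(y,r)$ with $s=1/(L\ln\ell)$. The expected maximum on it is at most
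$$\sqrt{2(v+o_d(1))\,d\ln(1+\pi r/s)}=(\sqrt\lambda+o(1))\tau,$$
and (4) adds only $o(\tau)$.

For the lower bound, take $s=(\ln\ell)/L$, so that $u(s)=o(v)$. Apply Sudakov–Fernique and (1) to an $s$-separated set of at least $(r/2s)^{d-1}$ points. ∎

## B Proof of Theorem 3.1

Fix $y\in\mathcal N$. Put $J=\lceil\ell^2\rceil$ and $r=\varepsilon/\ln\ell$. Choose orthonormal $e_1,\dots,e_J\perp y$, and let $B_j$ be the ball of radius $r$ centered at $y\cos(\varepsilon-2r)+e_j\sin(\varepsilon-2r)$. Define

$$\Gamma_y=\frac1J\sum_j\max_{B_j}h-\bar h(y)=\max_{z_j\in B_j}\Big\langle w,\ \frac1J\sum_j\Psi(z_j)-\bar\Psi(y)\Big\rangle .$$

Lemma A.3 gives $\mathbb E\Gamma_y=(1+o(1))\tau$.

For every choice of the $z_j$, we have $\angle(z_j,y)=(1+o(1))\varepsilon$, and $\angle(z_i,z_j)=(\sqrt2+o(1))\varepsilon$ for $i\ne j$. By (1)–(3), each of $\langle\Psi(z_i),\Psi(z_j)\rangle$, $\langle\Psi(z_j),\bar\Psi(y)\rangle$ and $\|\bar\Psi(y)\|^2$ equals $(1+o(1))\sigma^2$. The leading terms cancel, leaving

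$$\Big\|\frac1J\sum_j\Psi(z_j)-\bar\Psi(y)\Big\|^2\le\frac vJ+o(\sigma^2)=o(\sigma^2),$$

where we used $v\le C\ell\sigma^2$. By concentration and (3), for large $L$,
$$\Pr[\Gamma_y<(1-\xi/2)\tau]\le e^{-3d\ell}.$$
So w.h.p. $\Gamma_y\ge(1-\xi/2)\tau$ for all $y\in\mathcal N$.

Now let $y'$ be any input and $y$ its nearest net point. Since $\delta\le r$, every $B_j$ lies in $B(y',\varepsilon)$. Hence
$$\max_{B(y',\varepsilon)}h\ge\bar h(y)+\Gamma_y\ge\bar h(y')+(1-\xi)\tau$$
by Lemma A.3. As $F-h$ is constant, the theorem follows. ∎

By Theorem 3.1, for every fixed $\xi'>0$, w.h.p.

$$\text{every fooling example }y\text{ satisfies }\ \bar h(y)\le-(1+t-\xi')\tau.\tag{5}$$

## C Proof of Theorem 3.2

### C.1 Nonexistence

By (5) and Lemma A.3, the net point nearest to a fooling example has $\bar h\le-(1+t-2\xi')\tau$. By (3), a given net point has this property with probability at most
$$\exp\big(-((1+t-2\xi')^2\beta-o(1))\,d\ell\big).$$

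The whole net has at most $\exp((1+o(1))d\ell)$ points. At most $\exp((\gamma-\xi+o(1))d\ell)$ of them lie within $L^{\gamma-1-\xi}+\delta$ of $x$. For small $\xi'$, a union bound proves both the claim for $\gamma>1$ and the lower bound on the distance.

### C.2 Existence

Assume $\gamma+\xi<1$. Choose $N=\lceil\exp((\gamma+\xi/2)d\ell)\rceil$ points $y_i\in B(x,L^{\gamma-1+\xi})$ at mutual distances at least $\ell^3\varepsilon$. This is possible by A.1.

**A low average.** For $i\ne j$, (1) and Lemma A.1 give
$$\langle\bar\Psi(y_i),\bar\Psi(y_j)\rangle\le u((\ell^3-2)\varepsilon)+o_d(1)\le C\sigma^2/\ell^3.$$
By Sudakov–Fernique, $\mathbb E\max_i(-\bar h(y_i))\ge(1-C\ell^{-3})\sigma\sqrt{2\ln N}$.

Put $H=(1-\ell^{-2})\sigma\sqrt{2\ln N}$, and let $A_i$ be the event $\bar h(y_i)\le-H$. By concentration, w.h.p. some $A_i$ occurs. The Gaussian tail bound also gives
$$\sum_i\Pr[A_i]\le N^{3/\ell^2}\le e^{d/2}.\tag{6}$$
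By (3), $H\ge(1+t+2c)\tau$ for some $c>0$.

**The rest of the ball.** For $z\in B(y_i,\varepsilon)$, write $\Psi(z)=\alpha_z\bar\Psi(y_i)+R_z$ with $R_z\perp\bar\Psi(y_i)$. Since $y_i\cdot z\ge\cos\varepsilon$, (2) gives $\alpha_z\ge1-o_d(1)$.

The variable $Z_i=\max_z\langle w,R_z\rangle$ is independent of $A_i$. Projections are contractions, so Lemma A.3 gives $\mathbb EZ_i\le(1+o(1))\tau$. Also $\|R_z\|\le C/L$ and $\sqrt d/L=o(\tau)$. Concentration therefore gives $\Pr[Z_i>(1+c/2)\tau]\le e^{-d}$.

By independence and (6), w.h.p. no index satisfies both this event and $A_i$. For an index where $A_i$ occurs, we conclude that

$$F\le t\tau-H+(1+c/2)\tau+o(\tau)\le-c\tau\quad\text{on }B(y_i,\varepsilon).\tag{7}$$

So $y_i$ is a fooling example. ∎

### C.3 Proof of Corollary 3.3

Apply Theorem 3.2 with $t=0$ and $\beta=1\pm\xi$, to both $w$ and $-w$. ∎

## D Proof of Theorem 3.4

### D.1 Lower Bound

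We first bound the region about which a subspace of queries is informative. Let $P_V$ denote orthogonal projection onto $V$.

**Lemma D.1.** Let $b$ be a positive integer independent of $d$, and let $d\le T\le\min\{d^b,2m/(d\ln^2m)\}$. For large $d$ and every subspace $V\subset\mathbb R^m$ of dimension at most $T$, the set
$$E=\{y:\|P_V\Psi(y)\|>\delta\}$$
is covered by $e^d$ balls of radius $\sqrt b\,\ell^3/L$.

*Proof.* Put $n=3b$ and $r=C_0\sqrt n\,\ell^2/L$, with $C_0$ a large constant. If $r\ge1$, one ball covers the sphere, so assume $r<1$.

**Step 1: few directions.** Fix a subspace $U\subset\mathbb R^d$, and write $y=y^U+y^\perp$. Suppose $y_1,\dots,y_N\in E$ satisfy $\|y_i^\perp\|>r$ and
$$|y_i^\perp\cdot y_j^\perp|\le d^{-1/3}\|y_i^\perp\|\|y_j^\perp\|\qquad(i\ne j).$$
We claim that $N\le T^2$.

Let $G$ be the Gram matrix of the $\Psi(y_i)$. The sum $\sum_i\|P_V\Psi(y_i)\|^2$ is at most the sum of the $T$ largest eigenvalues of $G$. So $N\delta^2<\operatorname{tr}(\Pi G)$ for some orthogonal projection $\Pi$ of rank at most $T$. By (1),

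$$G_{ij}=-(p_*-p_0)+\sum_{k\ge1}p_k\sum_{l=0}^k\binom kl(y_i^U\cdot y_j^U)^{k-l}(y_i^\perp\cdot y_j^\perp)^l\pm4\zeta .$$

The constant term is negative semidefinite and can be dropped.

The terms with $l\le n$ form a positive semidefinite matrix, by the Schur product theorem. Its $i$-th diagonal entry is
$$\sum_{k\ge1}p_k\Pr[\mathrm{Bin}(k,\|y_i^\perp\|^2)\le n]\le e\sum_{k\ge1}p_k\Big(1-\frac{r^2}{2n}\Big)^k\le e\,u(r/\sqrt n)\le\frac{\delta^2}2 .$$
These inequalities use, in order, Markov's inequality for $e^{-\mathrm{Bin}/n}$, the bound $\cos\theta\ge1-\theta^2/2$, and Lemma A.1. So these terms contribute at most $N\delta^2/2$ to $\operatorname{tr}(\Pi G)$.

The terms with $l>n$ give diagonal entries at most $v$. Their off-diagonal entries have absolute value at most $vd^{-n/3}\le v/T$, because $\|y_i^U\|\|y_j^U\|+\|y_i^\perp\|\|y_j^\perp\|\le1$.

Apply $\operatorname{tr}(\Pi M)\le\sqrt T\,\|M\|_{\mathrm F}$ to these off-diagonal entries and to the error term. We obtain
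$$N\delta^2<N\delta^2/2+Tv+N\sqrt T\,(v/T+4\zeta).$$
The bounds on $T$ make $\sqrt T(v/T+4\zeta)=o_d(1)$. Hence $N\le3Tv/\delta^2\le T^2$, as claimed.

**Step 2: descent.** Take a maximal family as in Step 1. Every $y\in E$ with $\|y^\perp\|>r$ then has
$$|y^\perp\cdot y_i^\perp|>d^{-1/3}\|y^\perp\|\|y_i^\perp\|$$
for some $i$. Adding $y_i^\perp$ to $U$ multiplies the squared distance from $y$ to $U$ by at most $1-d^{-2/3}$.

Start from $U=\{0\}$ and branch over these choices for $J=\lceil2d^{2/3}\ln(1/r)\rceil$ rounds. This gives at most $(J+1)T^{2J}$ subspaces of dimension at most $J$. Every point of $E$ is within Euclidean distance $r$ of one of them.

The unit ball of each subspace has an $r$-net of size at most $(3/r)^J$. So $E$ is covered by $\exp(O_{L,b}(d^{2/3}\ln d))\le e^d$ Euclidean balls of radius $2r$. Each meets the sphere in a set of angular diameter at most $2\pi r\le\sqrt b\,\ell^3/L$. ∎

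The region $E$ depends on the answers that the attacker receives. The next lemma handles this adaptivity.

**Lemma D.2.** Let $b$ be as above. If an attacker makes at most $\min\{d^{b-1},m/(d\ln^2m)\}$ queries and outputs $y$, then w.h.p.
$$|\bar h(y)|\le\sigma\sqrt{d(\ln b+12\ln\ell)}+o(\tau).$$

*Proof.* Fix the attacker's coins. By Lemma A.3, we may replace its output by the nearest net point $Y$. Append the query $\bar\Psi(Y)$, orthonormalize the queries, and pad them to a fixed number $T$ allowed by Lemma D.1.

We now have orthonormal queries $q_1,\dots,q_T$ with answers $g_s=\langle w,q_s\rangle$. Each $q_s$ is determined by $g_1,\dots,g_{s-1}$, so the $g_s$ are independent standard Gaussians. Moreover,
$$\bar h(Y)=\sum_sg_s\langle q_s,\bar\Psi(Y)\rangle .$$

Suppose coefficients $c_s$ are determined by the earlier answers and always satisfy $\sum c_s^2\le S^2$. The exponential martingale then gives
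$$\Pr\Big[\Big|\sum c_sg_s\Big|>\lambda\Big]\le2e^{-\lambda^2/2S^2}.\tag{8}$$

Let $V_s=\operatorname{span}(q_1,\dots,q_s)$. Call $z\in\mathcal N$ *exposed at time $s$* if $\|P_{V_s}\bar\Psi(z)\|>\delta$. This is determined before $g_s$ is seen, and an exposed point stays exposed. We split the sum for $\bar h(Y)$ at the time $Y$ becomes exposed.

**Before exposure.** For each fixed $z$, the coefficients $\langle q_s,\bar\Psi(z)\rangle$ at unexposed times have squared sum at most $\delta^2$. By (8) and a union bound over $\mathcal N$, w.h.p. all the corresponding sums are $O(\delta\sqrt{d\ell})=o(\tau)$.

**After exposure.** If $z$ is ever exposed, convexity gives a point $z'\in B(z,\varepsilon)$ with $\|P_{V_T}\Psi(z')\|>\delta$. By Lemma D.1, on every run the number of exposed points is at most
$$e^d\Big(1+\frac{\pi(\sqrt b\,\ell^3/L+\varepsilon)}{\delta}\Big)^d\le(\sqrt b\,\ell^5)^d .$$

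List these points as $z_1,z_2,\dots$ in order of exposure, breaking ties by a fixed order. For a fixed *index* $i$, set $c_s=\langle q_s,\bar\Psi(z_i)\rangle$ if at least $i$ points are exposed at time $s$, and $c_s=0$ otherwise.

These coefficients are determined by the earlier answers, and their squared sum is at most $\sigma^2+o_d(1)$. By (8) and a union bound over $i\le(\sqrt b\,\ell^5)^d$, w.h.p. all the corresponding sums have absolute value at most $\sigma\sqrt{d(\ln b+12\ln\ell)}$.

Adding the two parts proves the lemma. ∎

Now take $b=\lceil L^{2\gamma-\xi}\rceil+1$. By Lemma D.2 and (3), the attacker's output satisfies w.h.p.
$$|\bar h(y)|\le\Big(\sqrt{(1+t)^2-\xi/(2\beta)}+o(1)\Big)\tau .$$
For small $\xi'$, (5) shows that $y$ is not a fooling example. This proves part 1.

### D.2 Upper Bound

**Lemma D.3.** Fix $r\ge1/L$ independent of $d$. There is a procedure that, given $y$, makes at most $d^{20r^2L^2\ell^5}$ evaluations of $F$ and returns a function $\hat F$. W.h.p., for all $y$ simultaneously, $|\hat F-F|\le\tau/\sqrt\ell$ on $B(y,r)$.

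*Proof.* Let $y_0$ be the net point nearest to $y$. While possible, choose $y_i\in\mathcal N\cap B(y_0,2r)$ such that $\Phi(y_i)$ is at distance more than $\delta$ from the span of $\Phi(y_0),\dots,\Phi(y_{i-1})$. Let $V$ be the final span. Evaluating $F$ at the chosen points determines $P_Vw$.

**Accuracy.** Estimate $F$ at a net point $z\in B(y_0,2r)$ by $\langle P_Vw,\Phi(z)\rangle+t\tau$. Since $V$ does not depend on $w$, the error is a centered Gaussian of variance at most $\delta^2$. A union bound over all pairs $(y_0,z)$ makes every error $O(\delta\sqrt{d\ell})=o(\tau/\sqrt\ell)$. At other points, use the nearest net point and Lemma A.3.

**Number of evaluations.** Put $\eta=1/(L^2\ell^5)$, $j=\lceil8r^2/\eta\rceil$, $n=d^{j+1}$ and $N=2n$. It suffices to show that the selection stops within $N^2$ steps. It always stops within $m$ steps, so assume $m>N^2$. Together with $m\ge d^3$, this gives $\sqrt N\zeta=o_d(1)$.

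The vectors $\phi(z)=\bigoplus_k\sqrt{p_k}\,z^{\otimes k}$ have inner products $K(z\cdot z')$. Expand them in an orthonormal basis starting with $y_0$. For $z\in B(y_0,2r)$, make two deletions.

- Delete all degrees $k>2/\eta$. Since $\sum kp_k=1$, this removes squared norm at most $\eta/2$.
- Delete all coordinates with more than $j$ factors orthogonal to $y_0$. This removes at most $\sum_kp_k\Pr[\mathrm{Bin}(k,\sin^2\angle(z,y_0))>j]\le4r^2/j\le\eta/2$.

What remains is a vector-valued polynomial in $z$ with at most $(1+2/\eta)d^j\le n$ monomials. So all these $\phi(z)$ lie within $\sqrt\eta$ of one subspace of dimension at most $n$.

Suppose the selection reaches $y_N$. Let $G$ be the Gram matrix of the vectors $\Phi(y_i)-\Phi(y_0)$ for $1\le i\le N$. By construction, $\det G>\delta^{2N}$. By (1), $\operatorname{tr}G\le CN/L^2$.

The entries of $G$ are within $4\zeta$ of those of the analogous matrix for $\phi$. So the $n$ smallest eigenvalues of $G$ sum to at most $4N\eta+4N^{3/2}\zeta\le5N\eta$. Applying the AM–GM inequality to each half of the spectrum gives
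$$\delta^{4n}<\det G\le(C/L^2)^n(10\eta)^n .$$
This says $\ell^{-4}<10C\ell^{-5}$, which is false for large $L$. ∎

To prove part 2, put $r=L^{\gamma-1+\xi/3}$ and apply Lemma D.3 to $B(x,2r)$. This uses at most $d^{L^{2\gamma+\xi}}$ evaluations. Output any $y\in B(x,r)$ such that $\hat F<-3\tau/\sqrt\ell$ on $B(y,\varepsilon)$.

By (7), applied with $\xi/3$, such a point exists w.h.p. It satisfies $F<-2\tau/\sqrt\ell$ on its ball. So it fools both exact CA and the implementation in Theorem 4.1. ∎

## E Proof of Theorem 4.1

Apply Lemma D.3 with $r=\varepsilon$. The exponent is $O(\ell^7/\ln^2\ell)\le\ell^7$. Accept $y$ if $\hat F>\tau/\sqrt\ell$ throughout $B(y,\varepsilon)$, or if $\hat F<-\tau/\sqrt\ell$ throughout it. Properties 1 and 2 follow from the accuracy of $\hat F$.

By Lemma A.3, symmetry and concentration, w.h.p. $\min_{B(x,\varepsilon)}F=(t-1+o(1))\tau$. This gives property 3.

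In the same way, for $r=\ell^{(t+1)^2}/L$, w.h.p. $\min_{B(x,r)}F=(-1+o(1))\tau$. Minimizing the estimate from Lemma D.3 over this ball gives the attack. ∎

### E.1 Proof of Corollary 4.2

On $B(x,\varepsilon)$, the added term is at least $d(\cos\varepsilon-\cos2\varepsilon)$, while the original $F$ is $O(\sqrt d)$ w.h.p. So $x$ is accepted with a positive label.

The added term vanishes outside $B(x,2\varepsilon)$. Start from a fixed point at distance $3\varepsilon$ from $x$. If its label is negative, we are done. Otherwise we use Theorem 1.1 of Bartlett et al. (2021), extended to arbitrary large widths by Montanari and Wu (2022). It states that, at fixed depth, a gradient step of length $o_d(1)$ flips the label of a fixed input w.h.p.

The added term is known to the attacker and nonnegative, so every new fooling example is also an old one. By Theorem 3.2, w.h.p. every old one is more than $3\varepsilon$ from $x$, and hence remains a fooling example. The two sets coincide, so Theorems 3.2 and 3.4 carry over. ∎

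### E.2 Proof of Corollary 4.3

Lemma D.2 with $b=\lceil L^{2t^2\beta-\xi}\rceil+1$ shows that w.h.p. the output satisfies $\bar F(y)\ge c\tau$. A union bound over $\mathcal N$, together with Lemma A.3, gives $F\le C\sqrt\ell\,\tau$ everywhere w.h.p.

So $F>0$ on at least a fraction $c/(C\sqrt\ell)$ of the boundary of $B(y,\varepsilon)$. This fraction does not depend on $d$. Hence w.h.p. one of the $\lceil\ln d\rceil$ samples is positive, and $y$ is not accepted with a negative label. ∎
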